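# Minimax Best Action Identification in Linear Bandits for Every Log-Concave Noise Law, and the Gain from Adaptive Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a linear bandit parameter from $t$ actions in the unit ball of $\mathbb R^d$, with failure probability $\delta$. Geng and Lai obtained mean square error $d^2\sigma^2/t$ and showed that ridge estimators cannot beat the order $1/t$. We determine the smallest error over all adaptive policies and all estimators, up to universal constants, for every log-concave noise law, every $d$, every $\delta\le1/4$ and every $t\ge C(d+\log(1/\delta))$. A single policy attains it without knowing the law. Adaptive actions reduce the squared error by a factor of order at most $\min\{d,\log(2+d^{-1}\log(1/\delta))\}$, and uniform noise attains this factor. We also prove a lower bound for adaptive policies that needs no assumption on the noise law.

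## I. Introduction

A bandit learner chooses actions one at a time and sees only the noisy rewards of its own choices. In regret minimization it must earn while it learns. In pure exploration only its final answer is judged. The stochastic linear bandit, in which action $x$ has mean reward $\langle x,\theta^*\rangle$, has been studied under both objectives [2]–[4].

On the unit ball the best action is the direction of $\theta^*$. Geng and Lai [1] therefore posed best action identification as the problem of estimating $\theta^*$ at a prescribed confidence. They combined orthogonal actions with ridge regression and proved a mean square error bound of $(1+o(1))d^2\sigma^2/t$. For the related problem of finding a nearly optimal action, Jedra and Proutiere [5] obtained the optimal order on the sphere as $\delta\to0$. Maiti, Xu and Jamieson [6] showed that adaptivity gains at most logarithmic factors on the ball. These lower bounds, like those for adaptive sensing [7], concern Gaussian noise.

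Other noise laws allow faster rates, which are described by the Hellinger distance between translates of the law. In one dimension, Compton and Valiant [8] nearly attained this benchmark for unknown symmetric log-concave noise, and Wang and Gao [9] attained it up to constants. For regression with random covariates, Yi and Neykov [10] treated uniform noise. Compton and Schramm [11] proved a Hellinger lower bound for regression and nearly matched it for unknown symmetric log-concave noise. Lin, Martin and Yang [12] studied fixed designs for non-regular models. These are the closest results we know, and in all of them the design is chosen without seeing the responses.

In this paper we allow adaptive actions, and show that the Hellinger benchmark is then not the optimal error. Put

$$D=d+\log(1/\delta),\qquad q=D/t,\qquad L=\min\{d,\lceil\log_2(D/d)\rceil\}.$$

For every log-concave law and unrestricted $\theta^*$, the optimal squared error is, up to universal constants,

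$$d\,\min\Big\{\omega(q)^2,\ \min_{1\le k\le L}\frac{w_k(q)^2}{k}\Big\}.$$

Here $\omega$ is the Hellinger modulus and $w_k(q)$ is the distance between the tail quantiles of levels $q$ and $qe^{-2^k}$. Our contributions are the second term, a policy that attains the minimum without knowing the law, and the matching lower bound for all adaptive policies.

Section II sets up the problem. Section III discusses existing policies and presents our policy and bounds. Section IV evaluates the bounds on examples, and Section V concludes. Proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\mathrm{KL}$ for relative entropy. The vector $\beta_{>j}$ consists of the coordinates of $\beta$ after the $j$th. One-sided limits are written $\psi(z-)$ and $\psi(z+)$.

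## II. Problem Formulation

In round $i=1,\dots,t$ the learner chooses $x_i\in\mathbb R^d$ with $\|x_i\|\le1$ and observes

$$y_i=\langle x_i,\theta^*\rangle+\eta_i .$$

The $\eta_i$ are i.i.d. with law $P$, and $\|\theta^*\|\le S$, where $S=\infty$ is allowed. A policy chooses each action from the past observations and private randomness, and finally outputs an estimate $\hat\theta$. It is *non-adaptive* if its actions do not depend on the rewards. As in [1], the criterion is

$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\le\epsilon\big)\ge1-\delta. \tag{1}$$

Throughout, $0<\delta\le1/4$. Let $\epsilon^*$ be the infimum of the $\epsilon$ for which some policy, allowed to depend on $P$, satisfies (1) for all $\|\theta^*\|\le S$. Let $\epsilon^*_{\rm na}$ be the same infimum over non-adaptive policies.

Let $P_v$ be the law of $\eta+v$, and define

$$h(u)=\sup_{|v|\le u}H^2(P,P_v).$$

We call $P$ log-concave if it has a log-concave density $f$. Symmetry is not required. For such a law, with distribution function $F$ and $\bar F=1-F$, the function $h$ is continuous. For $0<p\le1$ put $\omega(p)=\min\{u:h(u)\ge p\}$. For $0<p\le1/2$ and integers $k\ge1$, define the *edge widths*

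$$w_k^-(p)=F^{-1}(p)-F^{-1}(pe^{-2^k}),\qquad w_k^+(p)=\bar F^{-1}(pe^{-2^k})-\bar F^{-1}(p),$$

and $w_k=\min\{w_k^-,w_k^+\}$. Finally, let

$$u_*=\min\Big\{\omega(q),\ \min_{1\le k\le L}\frac{w_k(q)}{\sqrt k}\Big\}.$$

## III. Algorithms and Performances

### A. Challenges of Existing Algorithms

The policy of [1] plays successive orthonormal bases and applies ridge regression.

**Theorem 1** (from Theorem 3 of [1]). *For centered sub-Gaussian noise with variance proxy $\sigma^2$, this policy satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le(1+o(1))d^2\sigma^2/t$.*

That theorem also states (1) with $\epsilon=O(t^{-1/2})$ and $\delta=e^{-t}$. This part needs a correction. For Gaussian noise, testing $\theta$ against $-\theta$ with $\|\theta\|^2=2\epsilon$ forces $\delta\ge\frac14e^{-4t\epsilon/\sigma^2}$, by the Bretagnolle–Huber inequality. We therefore compare with the usual sub-Gaussian guarantee $\epsilon=O(\sigma^2dD/t)$; see [13].

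Ridge regression ignores the shape of the noise. With orthonormal bases its mean square error is $(1+o(1))d^2\,\mathrm{Var}(\eta)/t$ for every centered law. Better estimators can use that shape, but with a non-adaptive design they meet the following limit.

**Theorem 2.** *If $P$ is log-concave and $t\ge dD$, then $\epsilon^*_{\rm na}\ge c\min\{S^2,d\,\omega(q)^2\}$.*

*Proof:* The proof is in Appendix B. ∎

To see how adaptivity can pass this limit, take uniform noise on $[-1,1]$. Sample one direction $a$ until the rewards confine $\langle a,\theta^*\rangle$ to an interval of length $Cq$. The waiting time is random, but the interval is certainly correct. Waiting times average out across directions, so about $D$ directions can be finished in $t$ rounds, except with probability $e^{-D}$. The intersection of $D$ well-spread slabs of width $q$ has diameter of order $q\sqrt{d/L}$. This improves on the non-adaptive error $q\sqrt d$.

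### B. Proposed Algorithm and Performance Analysis

A general law has no known hard endpoint. Our policy therefore forms one candidate for each tail and each dyadic value of $k$. It then spends fresh actions on deciding how far to trust each candidate.

Set $M=\lceil2D\rceil$, $n=2\lfloor t/8\rfloor$, $K=10^7$ and $s_j=2\min\{j,\sqrt d\}$. The policy uses three further objects.

**Directions.** Fix unit vectors $a_1,\dots,a_M$, the rows of a matrix $\mathbf A$, such that every halfspace $T$ satisfies

$$\big|M^{-1}\#\{j:a_j\in T\}-\mathbb P(a\in T)\big|\le C\sqrt{d/M}, \tag{2}$$

where $a$ is uniform on the sphere. Such vectors exist, because for independent uniform vectors the expected supremum of the left side obeys this bound [20, Thm. 8.3.23].

**Norms.** For $v\in\mathbb R^M$, let $\|v\|_{[k]}$ be the average of the $\lceil M2^{-k}\rceil$ largest values of $|v_j|$. This is a norm.

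**Scores.** Let $\Psi$ be the set of nondecreasing functions $\psi:\mathbb R\to[-1,1]$. For $u\ge0$ put

$$G_{\psi,u}(z)=2-\big(1+\psi(z-)\big)^2-\big(1-\psi((z+u)+)\big)^2 .$$

**Algorithm 1.**

1. *Observe the noise.* Play the action $0$ for $n$ rounds, obtaining $z_1,\dots,z_n$.
   - Let $z^+$ and $z^-$ be the $25M$th largest and the $25M$th smallest of these values.
   - Let $\hat u$ be the least $u\ge0$ for which some $\psi\in\Psi$ has $\sum_iG_{\psi,u}(z_i)\ge KM$. Let $\hat\psi$ be such a function, and let $\rho$ be an antiderivative of $\hat\psi$.

2. *Sample to the edges.*
   - For $j=1,\dots,M$, play the pair $a_j,-a_j$ repeatedly. Stop when the largest reward $Y$ from $a_j$ and the largest reward $Y'$ from $-a_j$ satisfy $Y+Y'\ge2z^+$. Record $v_j^+=(Y-Y')/2$.
   - Make a second pass with the smallest rewards and the rule $Y+Y'\le2z^-$, recording $v_j^-$.
   - Cut each pass off after $n$ rounds, and set missing records to zero.
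   - For each sign and each $k\in\{1,2,4,\dots\}$ with $k\le L$, let the candidate $\theta_k^\pm$ minimize $\|v^\pm-\mathbf A\theta\|_{[k]}$.

3. *Regress in a basis built from the candidates.*
   - List the candidates in decreasing order of $k$. Choose an orthonormal basis $e_1,\dots,e_d$ such that the $j$th candidate lies in the span of the first $\min\{j,d\}$ vectors.
   - For $n$ rounds play $x_i=\sum_j\xi_{ij}e_j/s_j$, with independent uniform signs $\xi_{ij}$.
   - Let $\hat\beta$ minimize $\sum_i\rho(y_i-\langle\xi_i,\beta\rangle)$ over these rounds. Set $\hat\beta=0$ if there is no minimizer.

4. *Truncate.* Let $J$ be the least $j\ge0$ with $\|\hat\beta_{>j}\|\le16\hat u$. Output the projection of $\sum_{j\le J}s_j\hat\beta_je_j$ onto the ball of radius $S$.

The policy uses at most $4n\le t$ rounds. Its actions are feasible, since $\sum_js_j^{-2}\le(\pi^2/6+1)/4<1$.

For fixed $u$, maximizing over $\psi$ in Step 1 is an isotonic regression. It depends on $u$ only through the comparisons $z_i\le z_j+u$. Its value is therefore a right-continuous step function of $u$ that reaches $2n$, so $\hat u$ exists whenever $2n\ge KM$. Once the directions are fixed, the policy needs only polynomially many convex programs.

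Several ingredients are borrowed. Learning a convex loss from data follows Feng, Kao, Xu and Samworth [14]. Stopping on the observed extremes goes back to Wald's sequential treatment of uniform noise [15]. The geometry of intersections of slabs is classical [16], and Step 4 is Morozov's discrepancy principle [17].

**Theorem 3.** *There is a universal constant $C_0$ such that, for $t\ge C_0D$ and every $\|\theta^*\|\le S$, Algorithm 1 has the following guarantees.*

*(a) If $P$ is any law with variance at most $\sigma^2$, where $\sigma>0$, then (1) holds with $\epsilon=C\sigma^2dD/t$.*

*(b) If $P$ is log-concave, then (1) holds with $\epsilon=C\min\{S^2,du_*^2\}$.*

*(c) If Step 2 is omitted and the standard basis is used, the policy is non-adaptive. For log-concave $P$ it then satisfies (1) with $\epsilon=C\min\{S^2,d\,\omega(q)^2\}$.*

*Proof:* The proof is in Appendix C. ∎

Part (a) retains the order of the least squares guarantee on the whole noise class of [1], and needs only a second moment. The next theorem shows that part (b) cannot be improved, even by a policy that knows $P$.

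**Theorem 4** (Lower bounds).

*(a) Let $P$ be any probability law on $\mathbb R$, and let $u>0$ satisfy $t\,h(u)\le d/20000$. For every policy there is $\theta^*$ with $\|\theta^*\|\le3\sqrt d\,u$ and*

$$\mathbb P\big(\|\hat\theta-\theta^*\|>\sqrt d\,u/100\big)>1/2 .$$

*(b) If $P$ is log-concave and $t\ge2D$, then $\epsilon^*\ge c\min\{S^2,du_*^2\}$.*

*Proof:* The proof is in Appendix D. ∎

Theorems 3 and 4 give our main result. For every log-concave law and $t\ge C_0D$,

$$\boxed{\ \epsilon^*\asymp\min\Big\{S^2,\ d\,\omega(q)^2,\ \min_{1\le k\le L}\frac dk\,w_k(q)^2\Big\}.\ } \tag{3}$$

Lemma 1 below shows that $\omega(q)\le6w_k(q)$. With Theorem 3(c), this gives $\epsilon^*_{\rm na}\le CL\epsilon^*$. If also $S=\infty$ and $t\ge dD$, then Theorem 2 determines the gain for each law:

$$\frac{\epsilon^*_{\rm na}}{\epsilon^*}\asymp\max\Big\{1,\ \max_{1\le k\le L}\frac{k\,\omega(q)^2}{w_k(q)^2}\Big\}.$$

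## IV. Examples

We evaluate (3) analytically with $S=\infty$. The table gives orders of magnitude. The values of $\omega$ are classical [19], and the constants in the third row depend on $\alpha$.

| Noise law | $\omega(q)^2$ | $w_k(q)$ | $\epsilon^*$ |
|---|---|---|---|
| $N(0,\sigma^2)$ | $\sigma^2q$ | $\sigma2^k/\sqrt{2^k+\log(1/q)}$ | $\sigma^2dq$ |
| Uniform on $[-1,1]$ | $q^2$ | $q$ | $dq^2/L$ |
| Density $\propto(1-z^2)_+^{\alpha-1}$, $1<\alpha<2$ | $q^{2/\alpha}$ | $q^{1/\alpha}$ | $dq^{2/\alpha}/L$ |
| Density $\propto(1-z^2)_+$ | $q/\log(1/q)$ | $q^{1/2}$ | $dq/\max\{L,\log(1/q)\}$ |

All four laws satisfy the assumptions of [1], but least squares has the optimal order only for the first.

For uniform noise and $\log(1/\delta)\le d$, the optimal squared error is of order $d^3/t^2$, and adaptivity gains only a constant. When $\log(1/\delta)\ge d2^d$, it is of order $(\log(1/\delta)/t)^2$, as in one dimension. In that regime, for $t\ge dD$, every non-adaptive policy loses a factor of order $d$.

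## V. Conclusion

We have determined the minimax error in the problem of Geng and Lai for every log-concave noise law, and given one policy that attains it without knowing the law. The formula also identifies when adaptive actions help and by how much.

Our constants are large, so for Gaussian noise least squares remains preferable. For laws that are not log-concave, Theorems 3(a) and 4(a) apply but need not match. Sharp constants and a characterization for arbitrary noise are left open.

## Appendix A. Preliminary Facts

For every law $P$, the triangle inequality for $H$ and translation invariance give

$$h(v)\le(1+v/u)^2h(u)\qquad(u>0,\ v\ge0). \tag{4}$$

The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence every ball of radius $r$ has standard Gaussian measure at most

$$(er^2/m)^{m/2}. \tag{5}$$

If $X$ is a sum of independent variables in $[0,1]$, Markov's inequality for $e^{\pm X}$ gives

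$$\mathbb P(X\ge r)\le e^{2\mathbb EX-r},\qquad \mathbb P(X\le r)\le e^{r-\mathbb EX/2}. \tag{6}$$

In particular, the order statistics of $n$ independent uniform variables satisfy

$$\mathbb P(U_{(r)}\le x)\le e^{2nx-r},\qquad\mathbb P(U_{(r+1)}>x)\le e^{r-nx/2}. \tag{7}$$

If $P$ is log-concave, then $F$ and $\bar F$ are log-concave by Prékopa's theorem. Thus, in the interior of the support, $f/\bar F$ is nondecreasing and $f/F$ is nonincreasing.

**Lemma 1.** *Let $P$ be log-concave and $\lambda\ge1$.*

*(a) $h(u)=H^2(P,P_u)$, and $\omega(\lambda p)\le2\lambda\,\omega(p)$ if $\lambda p\le1$.*

*(b) $w_k^\pm(\lambda p)\le3\lambda\,w_k^\pm(p)$ if $\lambda p\le1/2$.*

*(c) $\omega(p)\le6w_k^\pm(p)$ if $p\le1/2$.*

*Proof.* (a) The affinity $\alpha(v)=\int\sqrt{f(y)f(y-v)}\,dy$ is even and log-concave, with $\alpha(0)=1$. It is therefore nonincreasing on $[0,\infty)$, and $h=2(1-\alpha)$. For $u=\omega(p)$, log-concavity gives $\alpha(2\lambda u)\le\alpha(u)^{2\lambda}\le e^{-\lambda p}$. Hence $h(2\lambda u)\ge2(1-e^{-\lambda p})\ge\lambda p$.

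For (b) and (c), it suffices by reflection to treat the lower tail. Write $Q=F^{-1}$ and $w=w_k^-(p)$.

(b) Monotonicity of $f/\bar F$ gives $Q'(v')\le2Q'(v)$ for $v\le v'\le1/2$. Therefore

$$Q(\lambda p)-Q(p)\le\frac{2(\lambda-1)}{1-e^{-2}}\,w\le3(\lambda-1)w.$$

It remains to note that $w_k^-(\lambda p)\le Q(\lambda p)-Q(p)+w$.

(c) The half-line $(-\infty,Q(p)]$ has probability $p$ under $P$ and $pe^{-2^k}$ under $P_w$. So $h(w)\ge p(1-e^{-1})^2\ge p/3$. Apply (a) with $\lambda=3$. ∎

## Appendix B. Proof of Theorem 2

Suppose first that $D<10d$, and put $u=\min\{\omega(q),S/\sqrt d\}/400000$. Lemma 1(a) gives $t\,h(u)\le D/200000\le d/20000$. Theorem 4(a), which is proved independently in Appendix D, yields

$$\epsilon^*_{\rm na}\ge\epsilon^*\ge c\min\{S^2,d\,\omega(q)^2\}\qquad(D<10d,\ q\le1). \tag{8}$$

Now let $D\ge10d$ and $u=\min\{\omega(q),S/\sqrt d\}/80$, so that $h(u)\le q/40$. Draw $\xi$ uniformly from $\{-1,1\}^d$, independently of the design, and consider the two parameters $\pm u\xi$. Put $h_i=h(2u|\langle x_i,\xi\rangle|)$. By (4) and $dq\le1$,

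$$h_i\le9d\,h(u)\le1,\qquad\mathbb Eh_i\le9h(u).$$

Given $\xi$ and the design, the two data laws have Hellinger affinity $\prod_i(1-h_i/2)\ge e^{-\sum_ih_i}$. Every test between two laws has average error at least one quarter of their squared affinity. An estimate with error below $\sqrt d\,u$ identifies the sign. By Jensen's inequality, for some parameter the error is at least $\sqrt d\,u$ with probability at least

$$\tfrac14e^{-18th(u)}\ge\tfrac14e^{-0.45D}>e^{d-D}=\delta.\qquad∎$$

## Appendix C. Proof of Theorem 3

Take $C_0=135K$. Then $n\ge t/5$, $2D\le M\le3D$ and $C_0q\le1$. In Step 3 of the algorithm,

$$y_i=\langle\xi_i,\beta^*\rangle+\eta_i,\qquad\beta_j^*=\langle e_j,\theta^*\rangle/s_j.$$

The final projection cannot increase the error and makes it at most $2S$. We therefore analyze the estimate before projection.

### 1. The regression step

The truncation needs an error bound that can be computed from the data. The next lemma supplies one. Let $m(u)=\sup_{\psi\in\Psi}\mathbb EG_{\psi,u}(\eta)$.

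**Lemma 2.** *Let $P$ be any law, and let $m(u_0)\ge C_0q$. With probability at least $1-10e^{-M}$, we have $\hat u\le u_0$ and $\|\hat\beta-\beta^*\|\le8\hat u$.*

*Proof.* For given $(\psi,u)$, put $\psi_0(z)=\psi(z-)$ and $\psi_1(z)=\psi((z+u)+)$. Define

$$g_1=\psi_1-\psi_0,\qquad g_2=\psi_0^2+\psi_1^2 .$$

Both take values in $[0,2]$, and $G_{\psi,u}=2g_1-g_2$. Let $A=n\mathbb Eg_1(\eta)$ and $B=n\mathbb Eg_2(\eta)$. Let $\hat A,\hat B$ be the sums of $g_1,g_2$ over $z_1,\dots,z_n$. For fixed $(\psi,u)$, (6) shows that with probability at least $1-2e^{-M}$,

$$\hat A\ge A/2-2M,\qquad\hat B\le2B+2M. \tag{9}$$

*The bound on $\hat u$.* We have $nm(u_0)\ge9KM$. Choose $\psi$ with $2A-B\ge(9K-1)M$ at $u_0$. On the event (9),

$$\sum_iG_{\psi/4,u_0}(z_i)=\frac{\hat A}2-\frac{\hat B}{16}\ge\frac{2A-B-9M}{8}\ge KM.$$

Thus $\hat u\le u_0$.

*A bound uniform in $(\psi,u)$.* Let $N(T)=\#\{i:z_i\in T\}$. With probability at least $1-5e^{-M}$, all half-lines $T\subset T'$ of the same orientation satisfy

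$$nP(T)\le4N(T)+2M, \tag{10}$$

$$N(T'\setminus T)\le2nP(T'\setminus T)+M+1+3\log^+N(T'). \tag{11}$$

To see this for lower half-lines, write $z_i=F^{-1}(U_i)$ with the generalized inverse of the distribution function. If $N(T)=r<n$, then $P(T)\le U_{(r+1)}$. By (7), inequality (10) fails with probability at most $\sum_{r\ge0}e^{-r-M}<1.6e^{-M}$.

If $T'\setminus T$ contains the ranks $j,\dots,l$, then $l=N(T')$ and $P(T'\setminus T)\ge U_{(l)}-U_{(j)}$. This difference has the law of $U_{(l-j)}$. By (7), inequality (11) fails with probability at most $\sum_{1\le j<l}l^{-3}e^{-M}<0.5e^{-M}$. Upper half-lines are handled by reflection.

Now write $g_1=\int_{-1}^1\mathbf 1\{\psi_0\le\lambda<\psi_1\}\,d\lambda$. Each set in this integral has the form $T'\setminus T$, with $T'=\{\psi_1>\lambda\}$ for $\lambda>0$ and $T'=\{\psi_0\le\lambda\}$ for $\lambda<0$. In both cases $N(T')\le\hat B/\lambda^2$. Integrating (11) gives

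$$\hat A\le2A+2M+14+6\log^+\hat B\le2A+30M+\hat B/4 .$$

Integrating (10) over the level sets of the squared positive and negative parts of $\psi_0$ and $\psi_1$ gives $B\le4\hat B+8M$.

From now on take $(\psi,u)=(\hat\psi,\hat u)$. Since $2\hat A-\hat B\ge KM$, the last two bounds imply

$$A\ge B/32+(K/4-16)M .$$

Condition on Steps 1 and 2. Let $\tilde A,\tilde B$ be the sums of $g_1,g_2$ over the noise variables of Step 3. Applying (9) to this fresh sample, with probability at least $1-2e^{-M}$ we get

$$\tilde A\ge\tilde B/128+(K/8-11)M>160\sqrt{M\tilde B}. \tag{12}$$

*The minimizer.* Condition also on the noise of Step 3, and set

$$\phi_i(v)=\psi_0(\eta_i)v+g_1(\eta_i)v_+ .$$

This function vanishes at $0$ and is $\sqrt{g_2(\eta_i)}$-Lipschitz. For a unit vector $\mathbf e$, the variable $\langle\xi_i,\mathbf e\rangle$ is symmetric, with variance $1$ and fourth moment at most $3$. Its mean absolute value is thus at least $1/\sqrt3$, so $\mathbb E\phi_i(\langle\xi_i,\mathbf e\rangle)\ge g_1(\eta_i)/4$. Define

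$$Z=\sup_{\|\mathbf e\|=1}\Big|\sum_i\big(\phi_i(\langle\xi_i,\mathbf e\rangle)-\mathbb E\phi_i(\langle\xi_i,\mathbf e\rangle)\big)\Big| .$$

The contraction principle [21, Thm. 4.12] states that

$$\mathbb E\,\Gamma\Big(\tfrac12\sup_{v\in V}\Big|\sum_i\varepsilon_i\varphi_i(v_i)\Big|\Big)\le\mathbb E\,\Gamma\Big(\sup_{v\in V}\Big|\sum_i\varepsilon_iv_i\Big|\Big)$$

for independent signs $\varepsilon_i$, bounded $V$, convex increasing $\Gamma\ge0$ and $1$-Lipschitz $\varphi_i$ vanishing at $0$. Symmetrization, this principle, and a $1/2$-net of the sphere of size at most $5^d$ give, for $\lambda>0$,

$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(4\lambda\Big\|\sum_i\sqrt{g_2(\eta_i)}\,\xi_i\Big\|\Big)\le5^de^{32\lambda^2\tilde B}.$$

Since $M\ge d$, we have $Z\le20\sqrt{M\tilde B}$ with probability at least $1-e^{-M}$.

By convexity of $\rho$,

$$\rho(\eta_i+v)-\rho(\eta_i)\ge\psi_0(\eta_i)v+g_1(\eta_i)(v-\hat u)_+\ge\phi_i(v)-\hat u\,g_1(\eta_i).$$

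Take any $r>8\hat u$ and any unit $\mathbf e$. The loss at $\beta^*-r\mathbf e$ exceeds the loss at $\beta^*$ by at least

$$r(\tilde A/4-Z)-\hat u\tilde A\ge r(\tilde A/8-Z),$$

which is positive by (12). A minimizer therefore exists, and every minimizer is within $8\hat u$ of $\beta^*$. The failure probabilities sum to at most $10e^{-M}$. ∎

### 2. The truncation

Let $b_j$ be the distance from $\theta^*$ to the span of $e_1,\dots,e_j$, and put $r=8\hat u$. On the event of Lemma 2, we claim that

$$\|\hat\theta-\theta^*\|\le2b_j+4rs_j\qquad(1\le j\le d). \tag{13}$$

Since $s_j$ is nondecreasing, $\|\hat\theta-\theta^*\|\le rs_J+b_J$, where $s_0=0$.

- If $J\le j$, then $\|\beta^*_{>J}\|\le3r$, and hence $b_J\le3rs_j+b_j$.
- If $J>j$, minimality of $J$ gives $\|\beta^*_{>J-1}\|>r$. Hence $rs_J\le b_{J-1}\le b_j$, and also $b_J\le b_j$.

This proves (13). Taking $j=d$ gives, for any basis chosen before Step 3,

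$$\|\hat\theta-\theta^*\|\le64\sqrt d\,u_0. \tag{14}$$

*Part (a).* Take $\psi(z)=\lambda(z-\mathbb E\eta-u/2)$ and clip it to $[-1,1]$, which can only increase $G_{\psi,u}$. Optimizing over $\lambda\ge0$ gives $m(u)\ge2u^2/(4\sigma^2+u^2)$. So $u_0=2\sigma\sqrt{C_0q}$ is admissible, and (14) applies.

*Part (c).* For log-concave $f$, the function

$$\psi(z)=\frac{f(z-u)-f(z)}{f(z-u)+f(z)}$$

is nondecreasing where it is defined, and extends to a member of $\Psi$. It gives

$$m(u)\ge\int\frac{(f(z-u)-f(z))^2}{f(z-u)+f(z)}\,dz\ge h(u).$$

So (14) applies with

$$u_0=\omega(C_0q)\le2C_0\,\omega(q). \tag{15}$$

### 3. The candidates

**Lemma 3.** *There is a universal $k_0$ with the following property. Let $P$ be log-concave, and fix a sign and a power of two $k\in[k_0,L]$. With probability at least $1-4e^{-M}$,*

$$\|\theta_k^\pm-\theta^*\|\le C\sqrt{d/k}\;w_k^\pm(q).$$

*Proof.* By reflection we treat the sign $+$.

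*Geometry.* Let $g$ be a standard Gaussian vector. If $g_1\ge\sqrt k/2$ and $\sum_{i\ge2}g_i^2\le2d$, then $g_1/\|g\|\ge\frac13\sqrt{k/d}$, because $k\le d$. The second condition has probability at least $1/2$ and is independent of the first.

We have $M\ge d2^k$. By (2), for every unit $\mathbf e$ the fraction of $j$ with $\langle a_j,\mathbf e\rangle\ge\frac13\sqrt{k/d}$ is at least

$$\tfrac12\mathbb P(g_1\ge\sqrt k/2)-C2^{-k/2}.$$

The first term is $e^{-k/8+o(k)}$, so this exceeds $2^{-k}$ for all $k$ beyond a universal $k_0$. Consequently

$$\|\mathbf A\Delta\|_{[k]}\ge\tfrac13\sqrt{k/d}\,\|\Delta\|\qquad(\Delta\in\mathbb R^d). \tag{16}$$

*The threshold.* The variable $p=\bar F(z^+)$ has the law of $U_{(25M)}$. By (7), $12M\le np\le52M$ with probability at least $1-2e^{-M}$. Condition on such an outcome of Step 1. Then $q\le p\le780q\le1/2$, and Lemma 1(b) gives $w:=w_k^+(p)\le2340\,w_k^+(q)$.

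*The duration.* Consider the first pass without its cutoff, with separate noise sequences for each $a_j$ and $-a_j$. The mean rewards cancel in $Y+Y'$. So the number $\tau_j$ of pairs spent on $a_j$ is at most the sum of two independent geometric variables with success probability $p$. In particular $\mathbb E\tau_j\le2/p$, and (6) gives

$$\mathbb P\Big(\sum_j\tau_j>n/2\Big)\le\mathbb P\big(\mathrm{Bin}(n/2,p)\le2M\big)\le e^{2M-np/4}\le e^{-M}.$$

Outside this event the cutoff has no effect.

*The records.* In the pass without cutoff, the errors $\zeta_j=v_j^+-\langle a_j,\theta^*\rangle$ are independent. Let $V,V'$ be the two noise maxima at time $\tau_j$. Since $V+V'\ge2z^+$,

$$|\zeta_j|=|V-V'|/2\le\max\{V,V'\}-z^+ .$$

For $\lambda\ge1$, log-concavity of $\bar F$ gives $\bar F(z^++\lambda w)\le pe^{-\lambda2^k}$. The event $\{\tau_j\ge i\}$ is independent of the $i$th pair of noise variables. A union bound therefore yields

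$$\mathbb P(|\zeta_j|>\lambda w)\le2\,\mathbb E\tau_j\,\bar F(z^++\lambda w)\le4e^{-\lambda2^k}.$$

Thus $X_j=2^k(|\zeta_j|/w-1)_+$ satisfies $\mathbb P(X_j>x)\le e^{-x}$, and $\mathbb Ee^{X_j/2}\le2$. It follows that $\sum_jX_j\le4M$ with probability at least $1-e^{-M}$. In that case

$$\|\zeta\|_{[k]}\le w+\frac{2^k}M\sum_j(|\zeta_j|-w)_+\le5w.$$

By the definition of $\theta_k^+$ and the triangle inequality, $\|\mathbf A(\theta_k^+-\theta^*)\|_{[k]}\le10w$. Now apply (16). ∎

### 4. Part (b)

If $u_*=\omega(q)$, use (14) and (15). Otherwise, round the minimizing index in $u_*$ down to a power of two $k$. Since $w_k$ is nondecreasing in $k$, we have $w_k(q)/\sqrt k\le\sqrt2\,u_*$. By (15) and Lemma 1(c), $u_0\le12C_0w_k(q)$.

If $k<k_0$, then (14) already bounds the error by $C\sqrt d\,u_*$.

If $k\ge k_0$, apply Lemma 3 with the sign that attains $w_k(q)$. That candidate lies in the span of $e_1,\dots,e_j$ for some $j\le d$ with

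$$j\le2\big(1+\log_2(d/k)\big)\le4\sqrt{d/k}.$$

Hence $b_j\le C\sqrt{d/k}\,w_k(q)$ and $s_j\le8\sqrt{d/k}$. Inequality (13) bounds the error by $C\sqrt{d/k}\,w_k(q)$, and hence by $C\sqrt d\,u_*$.

In all three parts, the failure probability is at most $14e^{-M}\le14e^{-2}\delta^2\le\delta$. ∎

## Appendix D. Proof of Theorem 4

### 1. Part (a)

The relative entropy between translates of $P$ may be infinite, so we cannot simply add up the information in the rewards. Instead, we sometimes reveal the mean reward exactly and charge one dimension for it. The device is in the spirit of pinning arguments and of the measure decompositions in [18].

Rescale so that $u=1$, and write $h=h(1)$. Draw $\theta\sim N(0,I_d)$ and condition on the policy's private randomness. We give the learner extra information, while its actions remain those of the original policy.

At each time we maintain a known affine subspace $E\ni\theta$. Let $\mu$ be the law of $\theta$ given all information so far. Let $\gamma_E$ be the standard Gaussian measure on $E$, centered at the point of $E$ nearest the origin. Define

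$$\Phi=\operatorname{codim}E+\mathrm{KL}(\mu\|\gamma_E).$$

Initially $E=\mathbb R^d$ and $\Phi=0$. We show that each round increases $\Phi$ by at most $188h$ in conditional expectation.

Condition on the current information. Let $x$ be the next action, $U=\langle x,\theta\rangle$ and $y=U+\eta$. If $U$ is constant on $E$, nothing changes. Otherwise let $\nu$ and $\nu_0=N(a,b^2)$ be the laws of $U$ under $\mu$ and $\gamma_E$, where $0<b\le1$. The chain rule gives

$$\mathrm{KL}(\mu\|\gamma_E)=\mathrm{KL}(\nu\|\nu_0)+\mathbb ER(U), \tag{17}$$

where $R(v)$ is the relative entropy between the two conditional laws given $U=v$. To *reveal* $U$ means to announce its value and intersect $E$ with the corresponding hyperplane. The codimension then grows by one, and the entropy term becomes $R(U)$.

*Case 1: $\mathrm{KL}(\nu\|\nu_0)\ge1$.* Reveal $U$. By (17), the expected change in $\Phi$ is at most zero.

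*Case 2: $\mathrm{KL}(\nu\|\nu_0)<1$.* The Donsker–Varadhan inequality, applied to $(U-a)^2/(4b^2)$, gives $\mathbb E(U-a)^2\le4(1+\log\sqrt2)<6$. By (4),

$$H^2(P_U,P_a)\le2\big(1+(U-a)^2\big)h,\qquad\mathbb EH^2(P_U,P_a)\le14h.$$

Let $\ell(v,y)$ be a jointly measurable version of $dP_v/dP_a$, equal to $\infty$ on the singular part. Announce $\chi=\mathbf 1\{\ell(U,y)>4\}$ together with $y$, and reveal $U$ if $\chi=1$. Where $\ell>4$ we have $(\sqrt{dP_v}-\sqrt{dP_a})^2\ge dP_v/4$. Therefore

$$\mathbb E[\chi\mid U]\le8\big(1+(U-a)^2\big)h,\qquad\mathbb E\chi\le56h. \tag{18}$$

Let $\nu'$ be the law of $U$ given $y$ and $\chi=0$. The announcement does not change the conditional law of $\theta$ given $U$. The terms involving $R$ thus cancel in expectation, and the expected change in $\Phi$ is

$$\mathbb E\chi+\mathbb E\Big[(1-\chi)\log\frac{d\nu'}{d\nu}(U)\Big]-\mathbb E\Big[\chi\log\frac{d\nu}{d\nu_0}(U)\Big]. \tag{19}$$

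By (18) and $-z\log z\le1/e$, the last term, including its sign, is at most

$$\frac{8h}e\int\big(1+(v-a)^2\big)\,\nu_0(dv)\le6h.$$

For the middle term, put $\tilde\ell=\ell\,\mathbf 1\{\ell\le4\}$ and $\bar\ell(y)=\int\tilde\ell(v,y)\,\nu(dv)$, so that $d\nu'/d\nu=\tilde\ell/\bar\ell$. With $\varphi(z)=z\log z-z+1\ge0$, the middle term equals

$$\int\big(\varphi(\tilde\ell)-\varphi(\bar\ell)\big)\,d(\nu\otimes P_a)\le9\int(\sqrt\ell-1)^2\,d(\nu\otimes P_a)\le126h.$$

Here we used $\varphi(z)\le(z-1)^2\le9(\sqrt z-1)^2$ for $z\le4$, and $\varphi(0)=1\le(\sqrt\ell-1)^2$ for $\ell>4$. So (19) is at most $188h$.

After $t$ rounds, $\mathbb E\Phi\le d/100$. Hence $\Phi\le d/10$ with probability at least $0.9$. On this event $\dim E\ge0.9d$. By (5), the ball $\mathcal B$ of radius $\sqrt d/100$ about $\hat\theta$ then has $\gamma_E(\mathcal B)\le e^{-3.6d}$. Data processing gives

$$\mu(\mathcal B)\le\frac{\mathrm{KL}(\mu\|\gamma_E)+\log2}{3.6d}\le0.23.$$

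Thus $\mathbb P(\theta\notin\mathcal B)\ge0.67$. Since $\mathbb P(\|\theta\|>3\sqrt d)\le1/9$, some parameter of norm at most $3\sqrt d$ has failure probability above $1/2$. ∎

### 2. Part (b)

If $D<10d$, the claim follows from (8). Assume $D\ge10d$, and put

$$p=q/600,\qquad u=\min\{u_*,S/\sqrt d\}/1800 .$$

Lemma 1 gives $h(u)\le p$, and $u\sqrt k\le w_k^\pm(p)$ for both signs and all $k\le L$.

*The cost of a shift.* For $y$ in the interior of the support, define

$$\kappa(y,v)=\log f(y)-\tfrac12\log f(y+v)-\tfrac12\log f(y-v)\in[0,\infty].$$

This function is even and convex in $v$, hence nondecreasing in $|v|$. For $v\ge0$,

$$\mathbb E\min\{1,\kappa(\eta,v)\}\le2\,\mathbb E\big(1-e^{-\kappa(\eta,v)}\big)=h(2v). \tag{20}$$

Let $I=[F^{-1}(p),\bar F^{-1}(p)]$, and take $y\in I$ and $k\le L$. Monotonicity of $f/\bar F$ gives

$$\frac{f(y+u\sqrt k)}{f(y)}\ge\frac{\bar F(y+u\sqrt k)}{\bar F(y)}\ge e^{-2^k}.$$

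For the last step, the middle ratio is nonincreasing in $y$, and the bound holds at the right endpoint of $I$ because $u\sqrt k\le w_k^+(p)$. The same argument applies on the left. Hence

$$\kappa(y,u\sqrt k)\le2^k\qquad(y\in I,\ 1\le k\le L). \tag{21}$$

Put $\bar\kappa=\min\{\kappa,2^L\}$ and $W(y)=\mathbb E\bar\kappa(y,ug/2)$, where $g\sim N(0,1)$. For $y\in I$, every integer $k\ge1$ and $|v|\le u\sqrt k$, inequality (21) and the truncation give

$$\bar\kappa(y,v)\le2^k\min\{1,\kappa(y,u\sqrt k)\}.$$

Split according to $\sqrt{k-1}<|g|/2\le\sqrt k$, an event of probability at most $e^{-2(k-1)}$. By (20) and (4),

$$\mathbb E[W(\eta)\mid\eta\in I]\le\frac1{1-2p}\sum_{k\ge1}e^{-2(k-1)}\,2^k\cdot9kp\le68p.$$

*A reference experiment.* Let $\mathbb Q$ be the law of the history when the policy is fed i.i.d. rewards with law $P(\cdot\mid I)$, whatever its actions. Since $68tp<D/8$, the event

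$$\sum_{i=1}^tW(y_i)\le D/4 \tag{22}$$

has $\mathbb Q$-probability at least $1/2$. Fix a history in this event, including the actions and the output $\hat\theta$.

*Many parameters fit this history.* Let $\pi=N(0,u^2I_d/4)$ and $\mathcal C_0=\{\|\theta\|\le\sqrt d\,u\}$, so that $\pi(\mathcal C_0)\ge3/4$. Write $\kappa_i(\theta)=\kappa(y_i,\langle x_i,\theta\rangle)$ and

$$\mathcal C=\mathcal C_0\cap\bigcap_{i\le t}\{\kappa_i\le2^L\}.$$

Each set $\{\kappa_i\le2^L\}$ is a symmetric slab. The Khatri–Šidák inequality [22], [23] states that $\pi(V\cap T)\ge\pi(V)\pi(T)$ for a centered Gaussian measure $\pi$, a symmetric convex set $V$ and a symmetric slab $T$.

We claim that $\pi(\mathcal C)\ge\frac34e^{-d}$. If $L=d$, then (21) gives $\mathcal C=\mathcal C_0$. Otherwise $2^L\ge D/d$. By (21) and Markov's inequality,

$$p_i:=\pi(\kappa_i>2^L)\le\min\{e^{-2},\,2^{-L}W(y_i)\}.$$

Repeated use of the Khatri–Šidák inequality, together with (22), gives

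$$\pi(\mathcal C)\ge\tfrac34\prod_i(1-p_i)\ge\tfrac34e^{-2\sum_ip_i}\ge\tfrac34e^{-d}.$$

The same inequality shows that conditioning on $\mathcal C$ makes each $|\langle x_i,\theta\rangle|$ stochastically smaller. On $\mathcal C$ the truncation at $2^L$ has no effect. Hence

$$\mathbb E_\pi\Big[\sum_i\kappa_i\,\Big|\,\mathcal C\Big]\le\sum_iW(y_i)\le D/4.$$

So the symmetric set $\{\theta\in\mathcal C:\sum_i\kappa_i\le D/2\}$ has $\pi$-measure at least $\frac38e^{-d}$.

Remove from this set the two closed balls of radius $\sqrt d\,u/100$ centered at $\pm\hat\theta$. By (5), each has measure at most $(\sqrt e/50)^d\le\frac18e^{-d}$. The remainder $\mathcal G$ is symmetric, and $\pi(\mathcal G)\ge\frac18e^{-d}$.

*Change of measure.* On histories with all rewards in $I$, the likelihood ratio of $\mathbb P_\theta$ to $\mathbb Q$ is

$$\Lambda(\theta)=(1-2p)^t\prod_i\frac{f(y_i-\langle x_i,\theta\rangle)}{f(y_i)},$$

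because the policy's own factors cancel. By symmetry of $\mathcal G$ and the inequality of arithmetic and geometric means,

$$\int_{\mathcal G}\Lambda\,d\pi\ge\int_{\mathcal G}\sqrt{\Lambda(\theta)\Lambda(-\theta)}\,d\pi=(1-2p)^t\int_{\mathcal G}e^{-\sum_i\kappa_i}\,d\pi\ge\tfrac18e^{-d-D/2-D/150}.$$

Integrating over the histories in (22) gives

$$\int_{\mathcal C_0}\mathbb P_\theta\big(\|\hat\theta-\theta\|>\sqrt d\,u/100\big)\,\pi(d\theta)\ge\tfrac1{16}e^{-d-D/2-D/150}>e^{d-D}=\delta,$$

where the strict inequality uses $D\ge10d$. Every point of $\mathcal C_0$ has norm at most $S$. Therefore $\epsilon^*\ge du^2/10^4$, which proves part (b). ∎
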